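# Over-Approximation of Balanced Fluid Models with Monotone Kinetics: The Gain Is Finite but Not Elementary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Techniques that over-approximate a fluid model with uncertain time-varying parameters usually need a finite time horizon and known rate laws. We ask what can be guaranteed without either. We consider reaction networks whose rates are products of activities, where the activity of a state is any continuous nondecreasing function of its concentration that vanishes exactly at zero. The nominal parameters may vary in time but must be complex balanced at one fixed point. The *gain* is the worst-case factor by which logarithmic errors in parameters and initial activities are amplified in later activities. We prove that a) the gain is finite, with a computable bound that depends on the complexes alone, and b) it is not elementary. Specifically, with smooth kinetics and switched nominal parameters, reversible reactions of at most two agents on $d$ states can amplify errors by a tower of twos of height $d/8-O(1)$. The upper bound rests on a fixed point theorem for discontinuous cyclically monotone maps. For all strictly increasing unbounded kinetics of this form, it also gives global convergence under constant complex-balanced parameters, and permanence of weakly reversible networks whose parameters vary between positive bounds.

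## I. Introduction

Fluid models describe large populations of interacting agents by ordinary differential equations (ODEs) [1]. Their parameters are rarely known exactly, so verification needs a set that contains every trajectory allowed by the uncertainty.

Tschaikowski [2] computes such a set by bounding the maximal deviation from a nominal solution. He decouples the model into linear Kolmogorov equations, solves the resulting control problems and closes the loop by a fixed point iteration. Like set propagation [3], this works on a finite horizon and uses the exact rate laws. The iteration may also stop without a bound.

This raises a basic question. Can the maximal deviation be bounded for all times from the reactions and the size of the uncertainty alone, and how large must such a bound be? Some hypothesis is needed, since a small perturbation can extinguish an epidemic. We use complex balance [4], which includes detailed balance and Kolmogorov equations with a positive stationary distribution.

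*Contributions.* For balanced models with product-form monotone kinetics (Definitions 1 and 2), we prove two results.

1. The logarithmic deviation of the activities never exceeds $C$ times the larger of the uncertainty and the initial deviation (Theorem 1). The constant $C$ is computable from the complexes. It is independent of the horizon, the nominal parameters, the equilibrium and the kinetics. For unbounded kinetics, the bound is certified by an invariant polytope whose facet normals also depend on the complexes only.
2. No elementary function of the number of states can serve as $C$, even for reversible reactions of at most two agents. With $8k+3000$ states, smooth kinetics and switched nominal parameters, the amplification can reach a tower of $k$ twos (Theorem 3).

Thus bounds that ignore the kinetics always exist in this class, but every sound method that produces them has a non-elementary worst case.

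*Related work on reaction networks.* Product-form kinetics and robustness to parameter changes were studied with entropy functions in [5]–[7]. Those estimates depend on the model. For mass action, permanence with time-varying parameters is known for two species [8] and for strongly endotactic networks [9], and persistence of bounded trajectories is treated in [10]. The closest results are two preprints by OpenAI [11], [12]. They prove boundedness, persistence and permanence for all weakly reversible mass-action systems with constant parameters.

The sign conditions (3), the cut argument of Proposition 1 and the use of finitely many linear functions belong to that line of work. The construction in [11], [12] uses the separation of scales between powers of a small number, which general kinetics do not provide. We replace it by Theorem 2 and use none of their results.

Bounds that are independent of the rates are known for steady states of Markov chains [13] and of reaction networks [14]. Linear antecedents are the bounds on scaled projections [15], on products of affine projections [16] and on switched-capacitor converters [17]. The converters inspired our lower bound.

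*Paper outline.* Section II explains the ideas on an example, and Section III introduces the models. Section IV proves the upper bound and Section V the lower bound. Section VI discusses limitations, and Section VII concludes.

*Notation.* We write $\|\cdot\|$ for the maximum norm and $e_A$ for the unit vector of state $A$. We set $Q=[-1,1]^d$, $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. A function is *elementary* in growth if it is bounded by a fixed number of iterated exponentials.

## II. The Main Idea in a Nutshell

Consider the following variant of the SIRS model:
$$S+I\rightleftharpoons I+I,\qquad S\to I\to R\to S .$$
Under mass action with all nominal parameters equal to one, $(1,1,1)$ is an equilibrium. Let each parameter vary in $[e^{-\delta},e^{\delta}]$, and put $z_A=\ln V_A$, where $V_A$ is the concentration of $A$.

***Problem to solve.*** Starting from the equilibrium, we want $\|z(t)\|\le C\delta$ for all $t\ge0$. The same $C$ should work for other balanced parameters and other monotone kinetics.

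***First Step: Inward directions.*** If $z_I>z_S+2\delta$, then $V_I$ decreases under every admissible uncertainty. More generally, $r\cdot V$ cannot increase when $z$ is large compared with $\delta$ and its direction is close to $r$. Hence a trajectory cannot set a new record for $r\cdot V$ at such a point.

***Second Step: A fixed point.*** Take a trajectory that moves far away. Map each direction $r$ to the rescaled value of $z$ at the record of $r\cdot V$. By the first step, this map should have no fixed point. We show that it has one, even in a limit where the kinetics degenerate and the map is discontinuous. The contradiction yields $C$.

***Third Step: Amplification.*** One may view a state as a capacitor with charge $V_A$ and voltage $z_A$, and a reaction as a transformer. Staircase kinetics let a few states simulate transformers with exponentially larger ratios. Repeating this gives the tower.

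## III. Technical Preliminaries

**Definition 1.** A *fluid model* consists of:

- a set $\mathcal S$ of $d$ states and a finite set $\mathcal Y\subset\mathbb N_0^{\mathcal S}$ of complexes;
- finitely many reactions $y_j\to y_j'$ between complexes;
- measurable, locally bounded nominal parameters $\hat\kappa_j:[0,\infty)\to[0,\infty)$;
- *kinetics* $\theta_A:[0,\infty)\to[0,\infty)$, $A\in\mathcal S$, which are continuous, nondecreasing and vanish exactly at $0$.

For $\delta\ge0$, a *$\delta$-solution* is a locally absolutely continuous function $V$ with positive entries, starting at time $0$, such that almost everywhere
$$\dot V=\sum_j\hat\kappa_j(t)\,e^{u_j(t)}\,\theta(V)^{y_j}\,(y_j'-y_j),\qquad \theta(V)^{y}:=\prod_A\theta_A(V_A)^{y_A},\tag{1}$$
for some measurable uncertainties with $|u_j|\le\delta$.

The number $\theta_A(V_A)$ is the *activity* of $A$. Mass action is the case $\theta_A(s)=s$. Other admissible choices are $s/(K+s)$, Hill functions and the multi-server law $\min\{s,K\}$. Solutions need not be unique.

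**Definition 2.** A model is *balanced* at $V^*\in\mathbb R_{>0}^{\mathcal S}$ if the fluxes $J_j(t)=\hat\kappa_j(t)\theta(V^*)^{y_j}$ satisfy
$$\sum_{j:\,y_j=y}J_j(t)=\sum_{j:\,y_j'=y}J_j(t)\qquad\text{for all }y\in\mathcal Y,\ t\ge0 .$$
The *potential* of state $A$ is $z_A=\phi_A(V_A):=\ln\big(\theta_A(V_A)/\theta_A(V_A^*)\big)$. The *gain* $\Gamma(\mathcal Y)$ is the infimum of all $C$ such that
$$\|z(t)\|\le C\max\{\delta,\|z(0)\|\}\tag{2}$$
holds for all balanced models on $\mathcal Y$, all $\delta$-solutions and all $t$.

**Example 1.** The model of Section II is balanced at $(1,1,1)$. It remains so if the reversible pair and the three-cycle are multiplied by two arbitrary nonnegative, locally bounded, measurable functions of time.

Let $\mathcal D=(\mathcal Y-\mathcal Y)\cup\{\pm e_A: A\in\mathcal S\}$. For $r\ne0$ and $\eta\ge0$, define the open set
$$N_\eta(r)=\{z:\ v\cdot z>\eta\text{ for all }v\in\mathcal D\text{ with }v\cdot r>0\}.\tag{3}$$
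If $z\in N_\eta(r)$, then $\|z\|>\eta$, and $z_A$ has the sign of $r_A$ whenever $r_A\ne0$.

**Proposition 1.** *In a balanced model, the right-hand side of (1) satisfies $r\cdot\dot V\le0$ whenever $z\in N_{2\delta}(r)$. The inequality is strict if $J_j>0$ and $r\cdot(y_j'-y_j)\ne0$ for some $j$.*

*Proof.* For $s\in\mathbb R$, let $U_s=\{j: r\cdot y_j\le s<r\cdot y_j'\}$ and $D_s=\{l: r\cdot y_l'\le s<r\cdot y_l\}$. Then
$$r\cdot\dot V=\int_{\mathbb R}\Big(\sum_{j\in U_s}J_je^{u_j+y_j\cdot z}-\sum_{l\in D_s}J_le^{u_l+y_l\cdot z}\Big)\,ds .$$
Balance gives $\sum_{U_s}J_j=\sum_{D_s}J_l$. For $j\in U_s$ and $l\in D_s$ we have $r\cdot(y_l-y_j)>0$, and hence $u_l+y_l\cdot z>u_j+y_j\cdot z$. So the integrand is nonpositive, and it is negative where the common sum of fluxes is positive. ∎

## IV. Over-Approximation Technique

**Theorem 1.** *For every $\mathcal Y$ there are an integer $C$, computable from $\mathcal Y$, and a finite set $L\subset\mathbb R^{\mathcal S}$ such that every model on $\mathcal Y$ that is balanced at some $V^*$ has the following properties.*

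*a) Every $\delta$-solution satisfies (2) and extends to $[0,\infty)$. In particular, $\Gamma(\mathcal Y)\le C$.*

*b) Let $\delta>0$ and let all $\theta_A$ be unbounded. Then each positive $V(0)$ lies in a polytope $\{V: r\cdot V\le c_r\text{ for all }r\in L\}$ that no $\delta$-solution can leave. Its points are positive and their potentials obey the bound (2).*

*c) Let $\hat\kappa$ be constant, and let $V(0)-V^*$ lie in the span of the vectors $y_j'-y_j$ with $\hat\kappa_j>0$. Then every bounded $\delta$-solution on $[0,\infty)$ satisfies $\limsup_{t\to\infty}\|z(t)\|\le C\delta$.*

**Remark 1.** The proof is given in Sections IV-C and IV-D, after its two ingredients. Boundedness in c) is automatic if the reactions conserve agents or, by a), if all $\theta_A$ are unbounded.

A *class* is the positive part of a translate of the span of the reaction vectors. A network is *weakly reversible* if every reaction lies on a directed cycle of complexes.

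**Corollary 1.** *Let all $\theta_A$ be strictly increasing and unbounded.*

*i) If the parameters are positive constants balanced at $V^*$, then every solution in the class of $V^*$ converges to $V^*$.*

*ii) Let the network be weakly reversible, with measurable parameters in $[1/K,K]$. Then each class contains a compact set in which every solution of that class eventually stays.*

*Proof.* Part i) is c) with $\delta=0$. For ii), choose any $V^*$ in the class. Summing cycles gives positive balanced fluxes $J_j$. Put $\hat\kappa_j=J_j/\theta(V^*)^{y_j}$. All solutions under consideration are $\delta$-solutions for one finite $\delta$. By c), they eventually stay in the compact set where $\|z\|\le C\delta+1$. ∎

### A. A Fixed Point Theorem

Let $\mathbb F$ be a totally ordered real vector space. We need this generality because concentrations may live on infinitely many scales in the limit. A map $x:Q\to\mathbb F^d$ is *cyclically monotone* if
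$$\sum_{k=1}^m(r^{k+1}-r^k)\cdot x(r^k)\le0\qquad\text{whenever }r^{m+1}=r^1 .$$

**Theorem 2.** *Let $x:Q\to\mathbb F^d$ be cyclically monotone, and let $\phi_1,\dots,\phi_d:\mathbb F\to[-1,1]$ be nondecreasing. Then some $r\in Q$ satisfies $\phi_i(x_i(r))=r_i$ for all $i$.*

For $d=1$ this follows from Tarski's theorem [18]. For $d>1$ the map need be neither continuous nor order preserving. We eliminate one coordinate at a time, which requires a consistent choice of one-dimensional fixed points. The choice is modeled on Perron's method of subsolutions.

Call $\Psi:[-1,1]\to\mathbb F$ *convex* if at every $s$ it has a subgradient, that is, some $\xi\in\mathbb F$ with $\Psi(t)\ge\Psi(s)+(t-s)\xi$ for all $t$.

**Lemma 1.** *Let $\phi:\mathbb F\to[-1,1]$ be nondecreasing. One can assign a point $\rho(\Psi)\in[-1,1]$ to each convex $\Psi$ so that:*

*i) $\phi(\xi)=\rho(\Psi)$ for every subgradient $\xi$ of $\Psi$ at $\rho(\Psi)$;*

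*ii) for convex $\Psi_1,\dots,\Psi_m$, with $\rho_k=\rho(\Psi_k)$ and $\rho_{m+1}=\rho_1$,*
$$\sum_{k=1}^m\big(\Psi_k(\rho_{k+1})-\Psi_k(\rho_k)\big)\le0 .$$

*Proof.* Write $\Delta g(s,t)=(g(t)-g(s))/(t-s)$. For $a<b$, call $g:[a,b]\to\mathbb F$ a *subsolution* if

- **(S1)** $\phi(\Delta g(s,t))\le t$ for all $a\le s<t\le b$;
- **(S2)** for each $t\in(a,b]$, the function $g$ is affine on some interval $[t-\varepsilon,t]$ with $\varepsilon>0$.

Let $\mathcal I(a,b)$ be the possibly empty set of increments $g(b)-g(a)$ of subsolutions. It is closed downwards, since we may subtract a nondecreasing linear function.

Subsolutions can be restricted. They can also be concatenated after adding constants, because a slope across the junction is a convex combination of two slopes and so is at most the larger one. Hence
$$\mathcal I(a,c)=\mathcal I(a,b)+\mathcal I(b,c)\qquad(a<b<c).\tag{4}$$

Fix $\Psi$. For $a<b$, write $a\succ b$ if $\Psi(b)-\Psi(a)\in\mathcal I(a,b)$. This relation is transitive by (4). The set $\mathcal M=\{a: a\succ b\text{ for all }b\in(a,1]\}$ contains $1$. Define $\rho=\rho(\Psi)=\inf\mathcal M$.

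*Claim 1: $\rho\in\mathcal M$.* Suppose not, and let $b>\rho$. Choose $b=a_0>a_1>\cdots$ converging to $\rho$, with $a_k\in\mathcal M$ for $k\ge1$. On each $[a_{k+1},a_k]$ there is a subsolution that agrees with $\Psi$ at both ends. Join these to a function $g$ and put $g(\rho)=\Psi(\rho)$. Then (S2) holds, and (S1) holds for $s>\rho$.

For $s=\rho<t$, take $k$ with $a_k\le t$. Convexity gives
$$\Delta g(\rho,a_{k+1})=\Delta\Psi(\rho,a_{k+1})\le\Delta\Psi(a_{k+1},a_k)=\Delta g(a_{k+1},a_k).$$
So $\phi$ is at most $t$ at both $\Delta g(\rho,a_{k+1})$ and $\Delta g(a_{k+1},t)$, and hence at their convex combination $\Delta g(\rho,t)$. Thus $\rho\succ b$ for every $b>\rho$, a contradiction.

*Claim 2: no $a<\rho$ satisfies $a\succ\rho$.* Otherwise there is a subsolution $g$ on $[a,\rho]$ such that $h=\Psi-g$ vanishes at $a$ and $\rho$. Let $E=\{t\in[a,\rho):h(t)\ge0\}$ and $\tau=\sup E$.

If $\tau\in E$, put $a'=\tau$. If not, then $\tau>a$ and $h\le0$ on $[\tau,\rho]$. In that case, use (S2) to choose $a'\in E$ such that $g$ is affine on $[a',\tau]$, so that $h$ is convex there.

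In both cases $h\le h(a')$ on $[a',\rho]$. Therefore $a'\succ t$ for all $t\in(a',\rho]$. Claim 1 and transitivity give $a'\in\mathcal M$, although $a'<\rho$.

*Proof of i).* For $b>\rho$ we have $\xi\le\Delta\Psi(\rho,b)$, so $\phi(\xi)\le b$ by Claim 1 and (S1). Hence $a:=\phi(\xi)\le\rho$, which is trivial if $\rho=1$. If $a<\rho$, then $t\mapsto t\xi$ is a subsolution on $[a,\rho]$ with increment at least $\Psi(\rho)-\Psi(a)$. This contradicts Claim 2.

*Proof of ii).* The points $\rho_k$ cut their convex hull into intervals, and the cycle crosses each interval equally often in both directions. By Claim 1 and (4), a term with $\rho_{k+1}>\rho_k$ is a sum of elements of the sets $\mathcal I$ of the intervals it crosses. Fix such decompositions, and let $\sigma_i$ be the largest element used for the $i$th interval.

Each upward term is at most the sum of the $\sigma_i$ it crosses. By Claim 2, (4) and downward closure, each downward term is less than minus the sum of the $\sigma_i$ it crosses. Adding these bounds proves ii). ∎

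*Proof of Theorem 2.* We first construct a convex function following Rockafellar [19]. For finite $K\subset Q$ and $r\in K$, let $\Psi_K(r)$ be the maximum of $\sum_{k<m}(s^{k+1}-s^k)\cdot x(s^k)$ over all chains $s^1,\dots,s^m=r$ in $K$. The maximum exists because deleting a cycle does not decrease the sum. On $K$, this function satisfies
$$\Psi(r)\ge\Psi(s)+(r-s)\cdot x(s).\tag{5}$$

Take an ultrafilter on the finite subsets of $Q$ that contains $\{K:r\in K\}$ for every $r$. The functions $\Psi_K$ define a function $\Psi$ that satisfies (5) on all of $Q$ and takes values in the corresponding ultrapower of $\mathbb F$. Replace $\mathbb F$ by this ultrapower. Extend each $\phi_i$ monotonically by mapping $\xi$ to the supremum of $-1$ and the old values at arguments $\le\xi$.

For $d=1$, apply Lemma 1 i). For $d>1$, write $r=(a,w)$ and apply the lemma with $\phi_1$ to the functions $\Psi(\cdot,w)$. This gives points $\rho(w)$ with $\phi_1(x_1(\rho(w),w))=\rho(w)$. Let $x'(w)$ consist of the last $d-1$ entries of $x(\rho(w),w)$. For a cycle $(w^k)$ with $\rho_k=\rho(w^k)$, inequality (5) gives
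$$\begin{aligned}\sum_k(w^{k+1}-w^k)\cdot x'(w^k)&\le\sum_k\big(\Psi(\rho_k,w^{k+1})-\Psi(\rho_k,w^k)\big)\\&=\sum_k\big(\Psi(\rho_{k-1},w^k)-\Psi(\rho_k,w^k)\big).\end{aligned}$$
The last sum is nonpositive by Lemma 1 ii) for the reversed cycle. So $x'$ is cyclically monotone. Induction provides a fixed point $w$ for the remaining coordinates, and $(\rho(w),w)$ is the required point. ∎

### B. Templates

Polyhedra with prescribed facet normals are known as template polyhedra [20]. We use a dual condition on the normals, in the spirit of the duality for max-plus inequalities [21].

**Definition 3.** A finite set $L\subset Q\setminus\{0\}$ is a *template with margin* $\eta\in(0,1)$ if the following holds. Let $x^r\in\mathbb R^d$ and $z^r\in Q$ be given for $r\in L\cup\{0\}$, and suppose that for all $r,s,A$:

- **(T1)** $r\cdot x^r\ge r\cdot x^s$;
- **(T2)** $x^r_A\le x^s_A$ implies $z^r_A\le z^s_A$;
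- **(T3)** $\|z^0\|=1$.

Then $z^r\in N_\eta(r)$ for some $r\in L$.

**Proposition 2.** *Every $\mathcal Y$ has a template.*

*Proof.* Otherwise, choose a counterexample for each pair $(L,\eta)$. Take an ultrafilter on these pairs that contains all sets $\{(L',\eta'):L'\supseteq L,\ \eta'\le\eta\}$, and let $\mathbb F$ be the corresponding ultrapower of $\mathbb R$. For each $r\in Q$, the points $x^r$ define some $x(r)\in\mathbb F^d$, and the points $z^r$ have a limit $\bar z(r)\in Q$.

By (T1), the function $\Psi(r)=r\cdot x(r)$ satisfies (5), so $x$ is cyclically monotone. By (T2), the nondecreasing functions
$$\bar\phi_A(\xi)=\sup\big(\{-1\}\cup\{\bar z_A(s):x_A(s)\le\xi\}\big)$$
satisfy $\bar\phi_A(x_A(r))=\bar z_A(r)$. Theorem 2 gives $r$ with $\bar z(r)=r$, and $r\ne0$ by (T3).

Along the ultrafilter we have $z^r\to r$ and $\eta\to0$. Since $\mathcal D$ is finite, some counterexample has $r\in L$ and $z^r\in N_\eta(r)$, a contradiction. ∎

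### C. Proof of Theorem 1

Fix a template $L$. By decreasing its margin $\eta$, assume that $C=2/\eta$ is an integer. Put $\mu=\max\{\delta,\|z(0)\|\}$.

*Part a).* We may assume $\delta>0$, since the case $\delta=0$ follows by a limit. Suppose that $\|z\|$ reaches $C\mu$, for the first time at $T$. Put $t_0=T$. For $r\in L$, let $t_r$ be the first time at which $r\cdot V$ attains its maximum over $[0,T]$.

The points $x^r=V(t_r)$ and $z^r=z(t_r)/(C\mu)$ satisfy (T1)–(T3). Hence $z(t_r)\in N_{2\mu}(r)$ for some $r\in L$. In particular $\|z(t_r)\|>2\mu$, so $t_r>0$. By Proposition 1, $r\cdot V$ is nonincreasing shortly before $t_r$. This contradicts the choice of $t_r$ and proves (2).

A bound on $z$ keeps $V$ away from the boundary of the orthant and bounds $\dot V$ on finite intervals. So the solution extends to $[0,\infty)$.

*Part b).* The set $\mathcal B=\{V>0:\|\phi(V)\|\le C\mu\}$ is a compact box. For $c\in\mathbb R^L$, let $\mathcal P(c)=\{V\in\mathcal B:r\cdot V\le c_r\text{ for all }r\in L\}$. Call $c$ *inductive* if $V(0)\in\mathcal P(c)$ and
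$$V\in\mathcal P(c),\ r\cdot V=c_r\quad\Longrightarrow\quad\phi(V)\in N_{2\mu}(r).$$
Large vectors are inductive, and so is the componentwise minimum of two inductive vectors. Their infimum $c^*$ is therefore the limit of a decreasing inductive sequence $c^{(k)}$.

Fix $r\in L$. Replacing $c_r^{(k)}$ by $c_r^*-1/k$ destroys inductivity but preserves the implications for the other normals. Since $\phi(V(0))\notin N_{2\mu}(r)$, either kind of failure gives a point of $\mathcal P(c^{(k)})$ with $r\cdot V\ge c_r^*-1/k$ and $\phi(V)\notin N_{2\mu}(r)$. A limit point $x^r$ of these maximizes $r\cdot V$ on $\mathcal P(c^*)$ and satisfies $\phi(x^r)\notin N_{2\mu}(r)$.

By Definition 3, no $x^0\in\mathcal P(c^*)$ can then have $\|\phi(x^0)\|=C\mu$. By compactness, the same holds for $\mathcal P(c)$ with $c=c^{(k)}$ and $k$ large. Thus $\mathcal P(c)$ avoids the boundary of $\mathcal B$. By convexity, it equals the polyhedron $\{V:r\cdot V\le c_r\text{ for all }r\in L\}$.

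Finally, let $m(V)=\max_r(r\cdot V-c_r)$. By compactness there is $\varepsilon>0$ such that, when $0\le m(V)\le\varepsilon$, every maximizing $r$ has $\phi(V)\in N_{2\mu}(r)$. Proposition 1 gives $\dot m\le0$ almost everywhere in this range, so $m$ cannot become positive along a solution.

*Part c).* By a), the set $\Omega$ of limit points of $V$ is a compact subset of the positive orthant. Suppose that $R=\max_\Omega\|\phi\|$ exceeds $C\delta$. Choose $x^0\in\Omega$ attaining $R$, and choose $x^r\in\Omega$ maximizing $r\cdot x$. Definition 3 yields $r\in L$ with $\phi(x^r)\in N_{2\delta}(r)$.

Whenever $r_A\ne0$, the difference $x^r_A-V_A^*$ has the sign of $r_A$. Hence $r\cdot(x^r-V^*)>0$. Since $x^r-V^*$ lies in the span named in c), the strict case of Proposition 1 applies. By compactness of the range of $u$, we have $r\cdot\dot V\le-\gamma<0$ on a ball around $x^r$.

Let $t_n\to\infty$ with $V(t_n)\to x^r$. The speed is bounded, so there is $\tau>0$ such that $V$ stays in that ball on $[t_n-\tau,t_n]$ for large $n$. Any limit point $x\in\Omega$ of $V(t_n-\tau)$ then has $r\cdot x\ge r\cdot x^r+\gamma\tau$, a contradiction. ∎

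### D. Algorithm

*Computation of $C$.* For fixed integers $\ell$ and $m\ge2$, the existence of a template with $\ell$ vectors and margin $1/m$ is a first-order sentence over the real field. Such sentences are decidable [22]. Enumerate the pairs $(\ell,m)$, stop at the first true sentence and return $C=2m$. The search terminates by Proposition 2. This completes the proof of Theorem 1.

*Tight bounds for mass action.* The a priori bound also controls the linearization error on the whole time axis. Consider
$$\dot x=\sum_jJ_j(t)\,(u_j+y_j\cdot\zeta)\,(y_j'-y_j),\qquad\zeta_A=x_A/V_A^*,\qquad x(0)=0.\tag{6}$$

**Corollary 2.** *Take a balanced mass-action model with $V(0)=V^*$ and $\delta\le1$. Under the same uncertainty, the solutions of (1) and (6) satisfy $|V_A(t)/V_A^*-1-\zeta_A(t)|\le C'\delta^2$ for all $A$ and $t$, where $C'$ depends only on $\mathcal Y$.*

*Proof.* The proofs of Proposition 1 and of (2) remain valid with the exponential replaced by the identity. So (6) satisfies $\|\zeta(t)\|\le C\sup\|u\|$. Put $\xi_A=V_A/V_A^*-1$ and $q_j=e^{u_j+y_j\cdot z}-1-u_j-y_j\cdot\xi$. By (2), $q=O(\delta^2)$ with a constant depending only on $\mathcal Y$. Balance gives $\sum_jJ_j(y_j'-y_j)=0$, so $\xi-\zeta$ is the response of (6) to the input $q$. ∎

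Thus a linear control problem determines the maximal relative deviation up to $O(\delta^2)$, uniformly in the horizon and the nominal parameters.

## V. Worst-Case Evaluation

**Theorem 3.** *For all $k\ge0$ and $\delta>0$ there is a balanced model with*

- *at most $8k+3000$ states,*
- *only reactions of the forms $A\rightleftharpoons B$ and $A+B\rightleftharpoons A'+B'$,*
- *smooth, strictly increasing, unbounded kinetics, and*
- *piecewise constant nominal parameters with values in $\{0,1\}$,*

*in which some $\delta$-solution with $V(0)=V^*$ reaches $\|z(t)\|\ge\mathrm{tow}(k)\,\delta$.*

We build an almost lossless amplifier from reactions with huge coefficients and then reduce the coefficients to one. Finally, we let the amplifier pay for its own losses.

### A. Converters

Write $[A,B]=e_B-e_A$ for the transfer of one agent from $A$ to $B$. A *type* $(v,\zeta)$ is a nonzero vector $v$ together with a potential $\zeta_A$ for each state in its support. Its *load* is $v\cdot\zeta$.

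A *gear* is a type with four distinct states and
$$v=p\,[X',X]-q\,[Y',Y],\qquad pw=qw',$$
where $p,q$ are positive integers, $w=\zeta_X-\zeta_{X'}>0$ and $w'=\zeta_Y-\zeta_{Y'}>0$. A gear has load zero. Its *height* is $\max\{p,q\}$ and its *size* is $w+w'$.

**Definition 4.** A *schedule* consists of nondecreasing functions $\phi_A:\mathbb R\to\mathbb R$ with finitely many values and a closed polygonal path in $\mathbb R^{\mathcal S}$. Each segment is either a *jump* or a *move*.

- Jumps are unrestricted. Their total $\ell_1$-length is the *cost*.
- A move of type $(v,\zeta)$ and *amount* $\tau>0$ has displacement $\tau v$. For gears, $-\tau v$ is also allowed. In the interior of the segment, $\phi_A(x_A)=\zeta_A$ for every $A$ in the support of $v$.

A *converter of ratio $W$* consists of finitely many gears, an *input* transfer of load $1$ and an *output* transfer of load $-W$. It must admit schedules with these types whose cost is an arbitrarily small fraction of their total output amount. Its height is the largest height of its gears. It is *tame* if its potentials lie in $[0,W]$ and the sizes of its gears sum to at most $3W$.

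We use three operations.

*Trimming.* Declare short end pieces of all moves to be jumps. This changes cost and output arbitrarily little. Afterwards, every coordinate that changes during a move keeps a positive distance from the discontinuities of its function.

*Linking.* Let $[Z,Z']$ be the output and let $M$ be a positive integer. Add states $\tilde Z,\tilde Z'$ with constant potentials $MW$ and $0$. Replace each output move of amount $\tau$ by the gear $[\tilde Z',\tilde Z]-M[Z',Z]$ followed by the new output $[\tilde Z,\tilde Z']$, both with amount $\tau/M$. The result is a converter of ratio $MW$. Its one extra gear has height $M$ and size $MW+W$.

*Substitution.* A *gadget* for a gear $(v,\zeta)$ uses fresh states with nondecreasing step functions, and it gives the four old states their constant potentials. It is a polygonal path of gear moves whose total displacement is a nonzero multiple of $v$. Its *window* is the smallest interval containing the values of the fresh functions.

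In our gadgets, each gear couples two fresh states to one of the two old pairs. Adding a constant to all fresh potentials therefore preserves the gadget, so its window can be placed anywhere.

**Lemma 2.** *Suppose that all gears of a converter have gadgets on the same fresh states, with pairwise disjoint windows. Then the gears of the gadgets, with the old input and output, form a converter.*

*Proof.* Fix a trimmed schedule and a small $h>0$. Rescale each gadget, both its path and the arguments of its functions, so that its displacement is $\pm hv$. Each fresh coordinate then visits an interval of length $O(h)$ in each gadget.

For each fresh state, arrange these intervals disjointly, in the order of the windows, within a range of length $O(h)$. As the windows are disjoint, the pieces combine to one nondecreasing step function.

Replace a gear move of amount $\tau$ as follows. Jump the fresh coordinates to the start of its gadget. Run the gadget $\lfloor\tau/h\rfloor$ times, forwards or backwards as needed. Then jump over the remainder. The old coordinates stay within $O(h)$ of the trimmed move, so for small $h$ they have the prescribed potentials.

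One last jump closes the path. The number of new jumps does not depend on $h$, and each has length $O(h)$. ∎

### B. Exponential Reduction of the Height

**Lemma 3.** *Let $n\ge7$. A tame converter of ratio $W$ and height at most $2^n$ can be turned into a tame converter of ratio $9n^2W$ and height at most $9n^2$ by adding eight states.*

*Proof.* Let $\Lambda=\mathrm{lcm}(1,\dots,n)$. By Nair's bound [23], $\Lambda\ge2^n$ for $n\ge7$. Consider a gear with data $p,q,w,w'$, so that $p,q\le\Lambda$.

The fractions $1,\frac12,\dots,\frac1n$ generate the group $\frac1\Lambda\mathbb Z$. Reducing the coefficient of $1/i$ modulo $i$, we find integers $m_i$ with
$$\frac p\Lambda=\sum_{i=1}^n\frac{m_i}{i}-m_0,\qquad1\le m_i\le i\quad(1\le i\le n).$$
The sum lies in $[1,n]$, so $0\le m_0\le n$. For $0\le i\le n$, define
$$a_i=1+\sum_{l=1}^i\frac{m_l}{l},\qquad b_i=a_i-i-1 .$$
The $a_i$ increase within $[1,n+1]$, and the $b_i$ are nonincreasing within $[-n,0]$.

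*The staircase.* Take fresh states $B,B',E,E'$. Give $B$ and $B'$ the constant potentials $pw/\Lambda$ and $0$. With $\alpha=x_E$ and $\beta=-x_{E'}$, put
$$\phi_E=a_iw\ \text{ for }\alpha\in(4i-2,4i+2),\qquad\phi_{E'}=b_iw\ \text{ for }\beta\in(4i,4i+4).$$
Both extend, without new values, to nondecreasing functions of their own coordinates. In the $(\alpha,\beta)$-plane, follow the loop
$$(0,0)\to(1,0)\to(4n+1,4n)\to(4n,4n)\to(0,0),$$
using the transfers $[B',E]$, $[E',E]$, $[E,B]$ and $[E,E']$ in this order.

Subdivide the loop at the discontinuities. On each piece, the potentials of the two states involved differ by $\gamma w$, where

- $\gamma=1$ on the first side;
- $\gamma=a_n-p/\Lambda=1+m_0$ on the third side;
- $\gamma=a_{i-1}-b_{i-1}=i$ or $\gamma=a_i-b_{i-1}=i+m_i/i$, with $1\le i\le n$, on the two long sides.

Couple each piece to the transfer between $X$ and $X'$ that makes its load zero. Every $\gamma$ lies in $[1,n+1]$ and has denominator at most $n$. We thus obtain at most $2n+2$ gears of height at most $n(n+1)$. Their sizes sum to at most $(2n+2)(n+2)w\le3n^2w$.

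*Its displacement.* All loads vanish, so $\sum_A\int\phi_A(x_A)\,dx_A=0$ along the path. The integrals of $E$ and $E'$ are zero because these coordinates return to their starting values. One agent has passed from $B'$ to $B$, which contributes $pw/\Lambda$. Hence the total displacement is
$$[B',B]-\tfrac p\Lambda[X',X].$$

*The gadget.* Build a second staircase from $Y,Y',q,w'$ and two more fresh states. It can share $B$ and $B'$, since $qw'=pw$. Running the first staircase backwards and then the second forwards gives displacement $v/\Lambda$. This is a gadget on six fresh states. Its gears have total size at most $3n^2(w+w')$, and its window is shorter than that number.

By tameness, the windows of all gadgets fit disjointly into $[0,9n^2W]$, and all new gears together have size at most $9n^2W$. Apply Lemma 2, and then link with $M=9n^2$. The new ratio is $W'=9n^2W$. All potentials lie in $[0,W']$, and the total size is at most $2W'+W\le3W'$. ∎

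### C. Proof of Theorem 3

*A converter of height one.* Put $n_0=12$ and $n_{i+1}=2^{n_i/2-2}$. Then $9n_{i+1}^2\le2^{n_i}$. Moreover $n_i\ge8\,\mathrm{tow}(i)$: this holds for $i=0,1$, and $2^{4t-2}\ge2^{t+3}$ for $t\ge2$.

Two states with potentials $0$ and $1$ form a converter of ratio $1$ without gears. Linking with $M=9n_k^2$ gives a tame converter on four states. Apply Lemma 3 with $n=n_{k-1},\dots,n_0$. We obtain a tame converter with $8k+4$ states, height at most $H=9n_0^2=1296$ and ratio $W\ge\mathrm{tow}(k)$.

Each remaining gear has a gadget on $2H$ fresh states with constant potentials. Send one agent around a ring of $p+q$ of these states, whose potentials rise $p$ times by $w$ and then fall $q$ times by $w'$. Couple each rise to $[X,X']$ and each fall to $[Y',Y]$. The displacement is $-v$, all gears have height one, and the window is shorter than $H(w+w')$.

Lemma 2 now gives a converter of height one and ratio $W$, with potentials in $[0,3HW]\subset[0,2^{12}W]$. Its gears are reactions of two agents.

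*One round.* Put $U=2^{14}W$ and add $3U/4$ to all potentials, which changes no load. Choose a trimmed schedule whose cost is less than $2^{-15}$ times its output amount. By clipping and inserting steep ramps, make its functions continuous with values in $[3U/4,U]$. Because of the trimming, this can be done without changing the potentials used by any move.

Add a state $O$ with potential $0$, states $D_0,\dots,D_{14}$ with constant potentials $2^iW$, and a state $G$. Call all states other than $O$ and $G$ *auxiliary*. Replace each output move $\tau[Z,Z']$ by the successive reactions
$$Z+O\to Z'+D_0,\qquad 2D_i\to D_{i+1}+O\quad(0\le i\le13),\qquad 2D_{14}\to G+O,$$
with amounts $\tau$, $\tau/2^{i+1}$ and $\tau/2^{15}$. All have load zero except the last, whose load is $z_G-2U$.

Execute each jump one coordinate at a time, raising $x_A$ by $G\to A$ and lowering it by $A\to O$. Call one traversal of the resulting path a *round*. A round restores all auxiliary coordinates. By the choice of the cost, it strictly increases $x_G$.

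*Growth from the equilibrium.* Let $\lambda_\nu=\frac56(\frac32)^\nu$, and consider the finitely many *stages* $\nu\ge0$ with $\lambda_\nu\le U$. In stage $\nu$, multiply all auxiliary potentials by $\lambda_\nu/U$ and all amounts by a small $h>0$. The auxiliary potentials then lie in $(0,\lambda_\nu]$.

Within a stage, the potentials of one auxiliary state differ by a factor of at most $4/3<3/2$. So the ranges of successive stages are disjoint and increasing. For each auxiliary state, we can therefore join the rescaled pieces, in the order of the stages, into one continuous nondecreasing function $\phi_A$ on an interval $[0,O(h)]$, with $\phi_A(0)=0$. Put $\phi_O\equiv0$ and $\phi_G(s)=s$.

Start at $x=0$ and run $O\to G$ until $z_G=1=\frac65\lambda_0$. In stage $\nu$, move the auxiliary coordinates to the start of their $\nu$th pieces, again by $G\to A$ and $A\to O$. Then repeat rounds until one ends with $z_G\ge\frac95\lambda_\nu=\frac65\lambda_{\nu+1}$.

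The initial positioning and any single round change $z_G$ by $O(h)$. For small $h$, we thus have $\lambda_\nu\le z_G\le2\lambda_\nu$ throughout stage $\nu$. Consequently every segment, with reaction vector $v$, satisfies $v\cdot\phi(x)\le1$:

- the initial segment has load $z_G\le1$, and the input has load $\lambda_\nu/U\le1$;
- $G\to A$ and $A\to O$ have nonpositive load, since $0\le z_A\le\lambda_\nu\le z_G$;
- $2D_{14}\to G+O$ has load $z_G-2\lambda_\nu\le0$;
- all other loads vanish.

After the last stage, $z_G>U$.

*The fluid model.* Keep this finite path fixed. On a compact interval around the visited values, change each $\phi_A$ by less than $1/4$ so that it is smooth, has positive derivative and still vanishes at $0$. Since $\|v\|_1\le4$, all loads remain below $2$.

Choose $V^*$ so large that $V=V^*+x$ is positive on these intervals. Put $\theta_A(V_A^*+s)=e^{\delta\phi_A(s)}$ there, and extend $\theta_A$ to smooth, strictly increasing, unbounded kinetics.

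To traverse a segment with reaction $y\to y'$, give this reaction and its reverse the nominal parameter $1$, and give all others $0$. These parameters are balanced at $V^*$. Choose the uncertainties $\delta$ and $-\delta$ for the two directions. The net rate is
$$e^{\delta(y\cdot\phi(x)+1)}-e^{\delta(y'\cdot\phi(x)-1)},$$
which is positive on the closed segment. So each segment is traversed in finite time.

At the end, the potential of $G$ in the sense of Definition 2 exceeds $(U-1)\delta\ge\mathrm{tow}(k)\delta$. The number of states is $8k+4+2H+17\le8k+3000$. ∎

## VI. Discussion

Theorem 1 complements [2]. It needs neither a horizon nor the rate laws, but it does need balance, which cannot simply be dropped. The plain SIRS model of [2] with unit parameters has the equilibrium $(1,\varepsilon,\varepsilon)$. If the recovery parameter is raised to $e^\delta>1+2\varepsilon$, the infection dies out and $z_I\to-\infty$.

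The bounds concern activities. They always bound concentrations from below, but for saturating kinetics they need not bound them from above.

Theorem 3 limits every method that is sound for all kinetics and all balanced nominal parameters. Its models use kinetics close to staircases and switch reactions on and off. We claim no tower for mass action or for constant nominal parameters.

The two bounds do not match. We prove that the gain has a computable upper bound, but we give no explicit formula, and the search of Section IV-D is not practical. Whether a tower also bounds the gain from above remains open.

## VII. Conclusion

Balanced fluid models with product-form monotone kinetics can be over-approximated for all times, with a gain that is bounded in terms of their complexes alone. Over this class, the gain grows faster than any elementary function of the number of states, even for reversible reactions of at most two agents. Bounds of moderate size must therefore use further information about the network, its kinetics or its nominal parameters. A natural next step is to determine which information suffices.

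## References

[1] T. G. Kurtz, "The relationship between stochastic and deterministic models for chemical reactions," *J. Chem. Phys.*, vol. 57, 1972.

[2] M. Tschaikowski, "Over-approximation of fluid models," arXiv:1705.00530, 2017.

[3] M. Althoff, "An introduction to CORA 2015," in *Proc. ARCH*, 2015.

[4] F. Horn and R. Jackson, "General mass action kinetics," *Arch. Ration. Mech. Anal.*, vol. 47, 1972.

[5] E. D. Sontag, "Structure and stability of certain chemical networks and applications to the kinetic proofreading model of T-cell receptor signal transduction," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[6] M. Chaves, "Input-to-state stability of rate-controlled biochemical networks," *SIAM J. Control Optim.*, vol. 44, 2005.

[7] R. Jiang, X. Zhang, C. Gao, and D. Dochain, "Input-to-state stability of chemical reaction networks with application to molecular computation," arXiv:2608.13302, 2026.

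[8] G. Craciun, F. Nazarov, and C. Pantea, "Persistence and permanence of mass-action and power-law dynamical systems," *SIAM J. Appl. Math.*, vol. 73, 2013.

[9] M. Gopalkrishnan, E. Miller, and A. Shiu, "A geometric approach to the global attractor conjecture," *SIAM J. Appl. Dyn. Syst.*, vol. 13, 2014.

[10] G. Craciun, "Toric differential inclusions and a proof of the global attractor conjecture," arXiv:1501.02860, revised 2026.

[11] OpenAI, "Boundedness and persistence of weakly reversible mass-action systems," preprint, github.com/openai/math, Sept. 2026.

[12] OpenAI, "Uniform permanence in weakly reversible mass-action systems," preprint, github.com/openai/math, Oct. 2026.

[13] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[14] S. Liang, P. De Los Rios, and D. M. Busiello, "Thermodynamic space of chemical reaction networks," arXiv:2407.11498.

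[15] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[16] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[17] M. S. Makowski and D. Maksimović, "Performance limits of switched-capacitor DC-DC converters," in *Proc. IEEE PESC*, 1995.

[18] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Math.*, vol. 5, 1955.

[19] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, 1966.

[20] S. Sankaranarayanan, H. B. Sipma, and Z. Manna, "Scalable analysis of linear systems using mathematical programming," in *Proc. VMCAI*, 2005.

[21] M. Akian, S. Gaubert, and A. Guterman, "Tropical polyhedra are equivalent to mean payoff games," *Int. J. Algebra Comput.*, vol. 22, 2012.

[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

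[23] M. Nair, "On Chebyshev-type inequalities for primes," *Amer. Math. Monthly*, vol. 89, 1982.
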